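\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\emph{Proof}.\ }{\hfill$\Box$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Classification and Distributed Control of Steerable Planar Formations of Constant-Speed Non-holonomic Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which distance-constrained formations of planar unicycles with constant, possibly different, speeds can follow every maneuver of a leader. Firstly, consider any connected graph and any state in which no vehicle's velocity is parallel to one of its links. We prove that every smooth leader input can be followed for a positive time if and only if each cycle of the formation can be contracted by three elementary geometric moves. Otherwise no sufficiently rich input can be followed for any positive time, however small its amplitude. Secondly, the graphs of the formations that pass this test are characterized. Once vehicles that always share the same velocity are merged, they are exactly the connected subgraphs of hypercubes, and no cycle contains two different speeds. Finally, when the speeds do not decrease along some spanning tree rooted at the leader, a distributed control law maintains all distances of such a formation for all time.
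\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ixed-wing} aircraft can steer but have little authority over their speed. In coordination control they are therefore often modeled as unicycles with constant speeds \cite{marina,suntarget}. A formation, in turn, is commonly specified by distances along the edges of a graph \cite{anderson}. This paper asks which such specifications constant-speed vehicles can keep while their leader maneuvers freely.

The starting point is the work of Peng, Sun, Guo and Geng \cite{peng}, who asked how distances, headings and speed constraints are related in a mobile formation. They showed that, apart from side-by-side and straight-line formations, strict rigid-body motion confines all vehicles to circles. They also showed that weak rigid-body motion allows an arbitrary leader, but the speed of each follower must then be adjusted to the leader's turn. He \emph{et al.} \cite{he} extended this analysis to three dimensions with input saturation. When speeds cannot be adjusted, these results leave open which distances can still be kept.

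General feasibility conditions for formations were given by Tabuada, Pappas and Lima \cite{tabuada}. They were extended in \cite{sunanderson,sungreiff} to systems with drift, including constant-speed vehicles. These conditions are differential-algebraic equations to be solved along the motion, and \cite{sungreiff} solves them explicitly for groups of two vehicles. They do not identify the formations for which the equations stay solvable under every leader input. The difficulty lies in the cycles of the graph. A follower has one input, so a spanning tree uses all available inputs, and any further distance has to be preserved automatically.

Geometry provides examples in which this happens. Two equal-speed points at a fixed distance, unless they simply translate together, trace curves in \emph{bicycle correspondence} \cite{bor}. This correspondence satisfies Bianchi permutability \cite{bor,pinkall,tt}, which is closely related to Adler's recutting of polygons \cite{adler} and to the refactorization of matrix polynomials \cite{izosimov}. In our language, permutability says that a crossed quadrilateral with equal opposite sides, called a butterfly, can follow any leader. Tabachnikov and Tsukerman \cite{tt} glued butterflies into larger polygons with trivial bicycle monodromy, and proved a converse for quadrilaterals. We use these constructions for sufficiency. Our main task is necessity, for cycles of any length and for different speeds, where the monodromy description is not available.

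The contributions are the following.

\begin{enumerate}
\item[1.] Steerable formations are classified for all connected graphs, distances and constant speeds (Theorem~\ref{thm:main}). At a regular state, meaning that no velocity is parallel to an incident link, steerability is equivalent to a finite geometric test on the cycles. It is also equivalent to following a single rich input. Every motion with a rich input is regular at an open dense set of times, so the classification applies to all such motions.

\item[2.] The underlying graphs are determined (Theorem~\ref{thm:graph}). After merging vehicles that always share their velocity, they are the connected subgraphs of hypercubes, and every link between different speeds is a bridge. For $N$ merged vehicles this gives the exact maximum number of links, which is at most $\frac12N\log_2N$.

\item[3.] If the speeds do not decrease along a spanning tree rooted at the leader, a distributed law keeps all distances of a regular steerable state for all time (Theorem~\ref{thm:control}). This includes the distances that no vehicle measures.
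\end{enumerate}

Section~\ref{sec:prob} states the problem. Section~\ref{sec:chain} studies a single chain of vehicles and proves the independence theorem on which necessity rests. Section~\ref{sec:formation} treats general formations. Examples appear in Section~\ref{sec:ex}, and Section~\ref{sec:cls} concludes.

\section{Background and Problem Formulation}\label{sec:prob}

\subsection{Notations}

Let $I$ be the $2\times2$ identity matrix, $J$ the counterclockwise rotation by $\pi/2$, and $a^\perp=Ja$. For $e\in\R^2\setminus\{0\}$, the reflection in the line spanned by $e$ is $S_e=2ee^T/\|e\|^2-I$. The dot product is extended bilinearly to vectors over any field. For $a=(a_x,a_y)$ we put
\[
\hat a=\begin{bmatrix}a_x&a_y\\ a_y&-a_x\end{bmatrix}.
\]
For vectors $a,b$ and a unit vector $u$, direct calculation gives
\begin{equation}\label{eq:cliff}
\begin{gathered}
\hat a\hat b=(a\cdot b)I-\det(a,b)J,\\
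J\hat a=-\hat aJ=\widehat{Ja},\qquad \hat u\hat a\hat u=\widehat{S_ua}.
\end{gathered}
\end{equation}
Moreover $\det(I+\lambda\hat a)=1-\lambda^2\|a\|^2$. The matrix $I+\hat u$ is twice the orthogonal projection onto the line whose polar angle is half that of $u$.

A hypercube is the graph on the subsets of a finite set in which two subsets are adjacent when they differ in one element. A graph is \emph{cubical} if it is isomorphic to a subgraph, not necessarily induced, of a hypercube. A \emph{bridge} is an edge that lies on no cycle.

\subsection{Problem Description}

The vehicles $i=0,1,\dots,n$ obey
\begin{equation}\label{eq:model}
\dot p_i=w_i=v_i(\cos\theta_i,\sin\theta_i),\qquad \dot\theta_i=\omega_i,
\end{equation}
where the speeds $v_i>0$ are constants and the angular speeds $\omega_i$ are the inputs. Vehicle $0$ is the leader. A formation is a connected simple graph $G$ on the vehicles, whose edges are called \emph{links}, together with a distance $d_{ij}>0$ for each link.

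A \emph{motion} is a smooth solution of \eqref{eq:model} on an interval $[0,T)$ with $\|p_j-p_i\|=d_{ij}$ on every link. A \emph{state} is a collection $(p_i,w_i)$ with $\|w_i\|=v_i$ such that, on every link,
\[
\|p_j-p_i\|=d_{ij},\qquad (p_j-p_i)\cdot(w_j-w_i)=0.
\]

\begin{definition}
A state is \emph{regular} if no velocity $w_i$ is parallel to a link incident to $i$. It \emph{follows} an input $\omega_0$ if, for some $T>0$, a motion with this leader input starts from it. It is \emph{steerable} if it follows every smooth input.
\end{definition}

Our first problem is to find all regular steerable states and their graphs. The second is to maintain them by distributed control. The following inputs will serve as tests.

\begin{definition}
A smooth input $\omega_0$ is \emph{rich} if there is no time interval on which $\omega_0,\dot\omega_0,\dots,\omega_0^{(n)}$ satisfy a nonzero polynomial equation with constant coefficients.
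\end{definition}

\begin{lemma}\label{lem:rich}
Let $g$ be a real polynomial, let $a_0,\dots,a_n$ be nonzero reals, and let $\varpi_0,\dots,\varpi_n\in\R$ be linearly independent over $\mathbb Q$. Then $g(t)+\sum_ka_k\sin\varpi_kt$ is rich.
\end{lemma}

\begin{pf}
Otherwise, differentiating a relation of minimal order and degree shows that the field generated over $\C$ by the function and all its derivatives has transcendence degree at most $n$. But each of the $n+1$ algebraically independent functions $\exp(\ii\varpi_kt)$ is a linear combination of these derivatives.
\end{pf}

\section{Single-Chain Case: Moves and Independence}\label{sec:chain}

This section first describes three moves that simplify a chain of vehicles without affecting the velocities at its ends. It then shows that, in a chain which cannot be simplified, a freely steered leader leaves no algebraic relation among the link directions.

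\subsection{Links and moves}

Consider a link $e=p_j-p_i=du$ with $\|u\|=1$. Put $b_i=w_i\cdot u^\perp$ and $b_j=w_j\cdot u^\perp$. Since $w_i\cdot u=w_j\cdot u$,
\begin{equation}\label{eq:b}
b_j^2=v_j^2-(w_i\cdot u)^2=b_i^2+v_j^2-v_i^2 .
\end{equation}
In a regular state each link therefore has exactly one of three types:
\begin{itemize}
\item \emph{translational}: $w_j=w_i$;
\item \emph{mirror}: $w_j=S_ew_i$;
\item \emph{mixed}: $v_j\ne v_i$ and $w_j=(w_i\cdot u)u+b_ju^\perp$, where $b_j$ is a square root of \eqref{eq:b} and $b_ib_j\neq0$.
\end{itemize}
Locally each rule gives $w_j$ as an analytic function of $(e,w_i)$. Hence
\begin{equation}\label{eq:link}
\dot e=w_j-w_i
\end{equation}
is a differential equation for $e$, driven by $w_i(t)$, which preserves $\|e\|$.

\begin{lemma}\label{lem:tree}
A regular state of a tree follows every smooth input. For small $t$ the motion is unique, even among $C^1$ paths with the prescribed speeds and distances, and every link keeps its type.
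\end{lemma}

\begin{pf}
On each link $b_i$ and $b_j$ are continuous and initially nonzero, so they keep their signs. By \eqref{eq:b} the initial rule continues to apply. Solve \eqref{eq:link} link by link, starting at the leader.
\end{pf}

A \emph{chain} is a sequence $(w_0,e_1,w_1,\dots,e_m,w_m)$ of nonzero vectors in which each triple $(w_{k-1},e_k,w_k)$ is labeled with a type and obeys its rule. Translational and mirror links of a chain need not be regular. In this section indices refer to places in the chain, and we write $v_k=\|w_k\|$, $d_k=\|e_k\|$ and $u_k=e_k/d_k$.

Every walk in a regular state gives a chain. A smooth drive $w_0(t)$ of constant norm determines, through \eqref{eq:link}, a unique motion of the chain for small $t$.

\begin{definition}
The following operations on a chain are called \emph{moves}.
\begin{enumerate}
\item[(i)] Delete a translational link.
\item[(ii)] Delete a \emph{backtrack}, that is, two consecutive links of the same type with $e_{k+1}=-e_k$ and $w_{k+1}=w_{k-1}$.
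\item[(iii)] \emph{Recut} two consecutive mirror links $e,f$ of different lengths. They are replaced by the mirror links $e'=S_{e+f}f$ and $f'=S_{e+f}e$, and the middle velocity is recomputed.
\end{enumerate}
A chain is \emph{contractible} if moves can bring it to the empty chain ($m=0$).
\end{definition}

Move (iii) is Adler's recutting \cite{adler}. It reflects the middle vehicle in the perpendicular bisector of its two neighbors, and so exchanges the two lengths. As in \cite{pinkall,tt,izosimov}, we attach to a run of $s$ consecutive mirror links the matrix polynomial
\begin{equation}\label{eq:M}
M(\lambda)=(I+\lambda\hat e_1)\cdots(I+\lambda\hat e_s).
\end{equation}
By \eqref{eq:cliff}, the mirror rule reads $\hat w_{k-1}\hat e_k=\hat e_k\hat w_k$. Together with \eqref{eq:link} this gives
\begin{equation}\label{eq:lax}
\dot M=\lambda(M\hat w_s-\hat w_0M)
\end{equation}
for one link, and then for any run by the product rule. For recuts, the next lemma is Bianchi permutability. A proof is included for completeness.

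\begin{lemma}\label{lem:moves}
Moves preserve the two end velocities and the sum of the non-translational link vectors. Recuts preserve $M$. For small $t$, each move commutes with the motion of the chain under any drive. In particular, a contractible chain satisfies $w_m(t)=w_0(t)$ for small $t$.
\end{lemma}

\begin{pf}
The claims are clear for (i). The reverse of a moving link is a moving link of the same type. By uniqueness, a backtrack therefore remains a backtrack, which settles (ii).

For (iii), call the three velocities $w_0,w_1,w_2$. We have $e'+f'=e+f$, and $\hat e'\hat f'=\hat e\hat f$ by \eqref{eq:cliff}. Hence $M$ and $\hat w_2=(\hat e\hat f)^{-1}\hat w_0\hat e\hat f$ are unchanged.

Now recut at every time, and put $u=e'/\|e'\|$. Insert $M=(I+\lambda\hat e')(I+\lambda\hat f')$ in \eqref{eq:lax}, set $\lambda=1/\|e'\|$, and multiply on the left by $I-\hat u$. We have $(I-\hat u)(I+\hat u)=0$, and $I+\lambda\hat f'$ is invertible because the lengths differ. It follows that
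\[
(I-\hat u)\Big(\tfrac{d}{dt}\hat e'+\hat w_0(I+\hat u)\Big)=0 .
\]
The symmetric traceless part of this identity says that $\dot e'=S_{e'}w_0-w_0$. Then $\dot f'=w_2-S_{e'}w_0$. These are the equations of the recut chain.
\end{pf}

\begin{definition}
A chain is \emph{reduced} if it has no translational link and no backtrack, and if every run of mirror links has $M(\lambda)\ne0$ for all $\lambda\in\C$.
\end{definition}

Only the values $\lambda=\pm1/d_k$ need checking, so a reduced chain stays reduced for small $t$. Its subchains are reduced. So is its reverse, since reversal replaces $M$ by its adjugate.

\begin{lemma}\label{lem:reduce}
Every chain can be brought to a reduced chain by finitely many moves.
\end{lemma}

\begin{pf}
It suffices to shorten a run with $M(\lambda_0)=0$. Since $M(-\lambda)=JM(\lambda)J^{-1}$, we may assume $\lambda_0=1/d$ for one of its lengths $d$. Use recuts to make the links of length $d$ consecutive. The other factors of $M(1/d)$ are invertible, so the product of the matrices $I+\hat u_k$ over these links vanishes.

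A product of orthogonal projections onto lines vanishes only if two consecutive lines are perpendicular. Thus $u_{k+1}=-u_k$ for two of these links. They form a backtrack, which we delete.
\end{pf}

\subsection{Independence analysis}

We begin with a run of $s$ mirror links, whose link vectors range over a torus of dimension $s$. Let $X_w$ be the vector field \eqref{eq:link} on this torus when the first velocity is $w$. It is polynomial in the link vectors and linear in $w$. Write $X_1,X_2$ for the fields that belong to the two standard basis vectors.

\begin{lemma}\label{lem:bracket}
At a point where $M(\lambda)\neq0$ for all $\lambda\in\C$, the field $[X_1,X_2]$ and its repeated brackets with $X_1$ and $X_2$ span the tangent space.
\end{lemma}

\begin{pf}
Let $Y$ be a vector field and $A(\lambda)$ a matrix polynomial with constant coefficients. Call $(Y,A)$ a \emph{pair} if $YM=AM+MB$ for some matrix polynomial $B$ whose coefficients are smooth functions on the torus. By \eqref{eq:lax}, $(X_w,-\lambda\hat w)$ is a pair. If $(Y,A)$ and $(Y',A')$ are pairs, the product rule shows that $([Y,Y'],[A',A])$ is a pair.

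Let $\mathcal P$ be the real span of the pairs produced by the brackets in the statement. By \eqref{eq:cliff}, their second components fill the space $\mathcal A$ spanned by $\lambda^{2j}J$ and $\lambda^{2j+1}\hat a$, with $j\ge1$ and $a\in\R^2$. This is the space of traceless real matrix polynomials that are divisible by $\lambda^2$ and satisfy $A(-\lambda)=JA(\lambda)J^{-1}$.

Put $D(\lambda)=\prod_k(1-\lambda d_k)$, so that $\det M=D(\lambda)D(-\lambda)$. At the given point the entries of $M$ are coprime. Its Smith form is therefore $M=U\,\mathrm{diag}(1,\det M)\,V$, with $U,V$ invertible over $\R[\lambda]$. Define
\[
\psi:\mathcal A\to\R[\lambda]/(D),\qquad \psi(A)=(U^{-1}AU)_{21}.
\]
If $(Y,A)\in\mathcal P$ and $Y$ vanishes at the point, then $AM=-MB$ there. Hence $\det M$ divides $(U^{-1}AU)_{21}$, and $\psi(A)=0$.

The map $\psi$ is onto. Indeed, given $g\in\R[\lambda]$, choose $h\equiv g$ modulo $D(\lambda)$ with $h\equiv0$ modulo the coprime polynomial $\lambda^2D(-\lambda)$. Put $A_0=hUE_{21}U^{-1}$, where $E_{21}$ is the matrix unit. Then $A=A_0(\lambda)+JA_0(-\lambda)J^{-1}$ lies in $\mathcal A$, and $\psi(A)=g$.

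The values of the fields $Y$ at the point thus span a space of dimension at least $\deg D=s$.
\end{pf}

Mixed links introduce square roots, which we handle algebraically. Let a chain move on an interval $\mathcal I$. Let $z_k$ and $\zeta_k$ be the unit vectors $w_k/v_k$ and $u_k$ written as complex numbers. The link equations become
\begin{equation}\label{eq:z}
v_{k-1}\Big(\frac{z_{k-1}}{\zeta_k}+\frac{\zeta_k}{z_{k-1}}\Big)=v_k\Big(\frac{z_k}{\zeta_k}+\frac{\zeta_k}{z_k}\Big).
\end{equation}
A ring or field generated by vectors means the one generated by their coordinates.

\begin{definition}
The motion of a chain is \emph{free} on $\mathcal I$ if the $\C$-algebra of functions on $\mathcal I$ generated by all $e_k$ and $w_k$ is an integral domain, and $z_0$ is transcendental over $L=\C(e_1,\dots,e_m)$.
\end{definition}

Thus freeness means that the first heading is not an algebraic function of the link directions. For a free motion we work in an algebraic closure of the fraction field. Let $\bar L$ be the algebraic closure of $L$, and put $F_{a,b}=\bar L(w_a,\dots,w_b)$. Two facts will be used repeatedly.

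\emph{(F1) Integrality.} By \eqref{eq:z}, the ring $\bar L[w_a,\dots,w_b]$ is integral over $\bar L[w_j]=\bar L[z_j,z_j^{-1}]$ whenever $a\le j\le b$. So every $z_j$ is transcendental over $\bar L$, and the two coordinates of $w_j$ are linearly independent over $\bar L$. Each $F_{a,b}$ is the function field of a smooth projective curve over $\bar L$. Subchains and the reversed chain are free.

\emph{(F2) Derivations.} Call a tuple of vectors $(\eta_1,\dots,\eta_m)$ \emph{admissible} if $\sum_k\nabla_kP(e)\cdot\eta_k=0$ for every complex polynomial $P$ with $P(e_1,\dots,e_m)=0$. These are linear equations with coefficients in $L$. Differentiation in time shows that $\dot e=(w_k-w_{k-1})_k$ is admissible. The admissible tuples over $\bar L$ are exactly the tuples $(\delta e_k)_k$, where $\delta$ is a $\C$-derivation of $\bar L$. These derivations form an $\bar L$-vector space $\mathcal D$, closed under brackets, of dimension $\operatorname{trdeg}_{\C}L$ \cite[Ch.~VIII, \S5]{lang}.

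We also need one identity. Let $w$ have speed $v$ and heading $z$, and let the unit vector $u$ have complex coordinate $\zeta$. Then
\begin{equation}\label{eq:quartic}
c^2-(w\cdot u)^2=-\frac{v^2}{4\zeta^2z^2}\Big[z^4+\Big(2-\frac{4c^2}{v^2}\Big)\zeta^2z^2+\zeta^4\Big].
\end{equation}
If $0<c\ne v$, the quartic has the four distinct roots $z=\pm\zeta\kappa^{\pm1}$, where $\kappa+\kappa^{-1}=2c/v$.

\begin{lemma}\label{lem:zeros}
In a free motion, let link $r$ be mixed and let $a<r$. Suppose that $e_r$ is not algebraic over $\C(e_{a+1},\dots,e_{r-1})$. Then $v_r^2-(w_{r-1}\cdot u_r)^2$ has zeros on the curve of $F_{a,r-1}$, and all of them are simple. Consequently $w_r\cdot u_r^\perp\notin F_{a,r-1}$.
\end{lemma}

\begin{pf}
Let $L_0$ be the algebraic closure of $\C(e_{a+1},\dots,e_{r-1})$, and put $z=z_{r-1}$. Choose a primitive element of the finite extension $L_0(w_a,\dots,w_{r-1})/L_0(z)$. It also generates $F_{a,r-1}$ over $\bar L(z)$.

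The coefficients and the nonzero discriminant of its minimal polynomial lie in $L_0(z)$. At a value of $z$ in $\bar L\setminus L_0$ they are finite and the discriminant does not vanish. Hence $F_{a,r-1}/\bar L(z)$ is unramified over such a value.

The four simple roots given by \eqref{eq:quartic} are such values, because $\zeta_r\notin L_0$. So the function has simple zeros only. In particular it is not a square, and \eqref{eq:b} gives the last claim.
\end{pf}

The main result of this section is the following.

\begin{thm}\label{thm:indep}
Suppose that a chain of $m$ links is reduced throughout $\mathcal I$ and that its motion is free. Then $\zeta_1,\dots,\zeta_m$ are algebraically independent over $\C$.
\end{thm}

\begin{pf}
We use induction on $m$, the case $m=0$ being trivial. Thus the links of every proper subchain are independent. We must show $\operatorname{trdeg}_{\C}L=m$.

\emph{Case 1: all links are mirror links.} The admissible tuple $\dot e=X_{w_0}$ is linear in $w_0$. By (F1), both $X_1$ and $X_2$ are admissible, so they and their brackets define elements of $\mathcal D$. By Lemma~\ref{lem:bracket}, the matrix of these brackets has an $m\times m$ minor that is nonzero at some time, and hence nonzero in $L$. Thus $\dim\mathcal D=m$.

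\emph{Case 2: some link is mixed, and an end link is a mirror link.} After reversing the chain if necessary, the last mixed link has index $r<m$. Call the links $r+1,\dots,m$ the tail, and let $X_w$ denote the fields of this run. Write $w_r=w_{r-1}+\beta u_r^\perp$. Then $\dot e=Z+\beta W$, where
\begin{equation}\label{eq:split}
\begin{aligned}
Z&=(w_1-w_0,\dots,w_{r-1}-w_{r-2},\ 0,\ X_{w_{r-1}}),\\
W&=(0,\dots,0,\ u_r^\perp,\ X_{u_r^\perp}).
\end{aligned}
\end{equation}
Both tuples have entries in $F_{0,r-1}$. By the induction hypothesis and Lemma~\ref{lem:zeros}, $\beta\notin F_{0,r-1}$. Hence $Z$ and $W$ are separately admissible, and $W\in\mathcal D$.

By (F1), the substitutions $z_{r-1}\mapsto1$ and $z_{r-1}\mapsto\ii$ extend to $\bar L$-algebra homomorphisms
\[
\sigma_1,\sigma_2:\bar L[w_0,\dots,w_{r-1}]\to\bar L .
\]
Thus $Z_c=\sigma_c(Z)/v_{r-1}$ lies in $\mathcal D$ for $c=1,2$. The derivation $Z_c$ annihilates $e_r$ and acts on the tail as $X_c$. For $k<r$, equation \eqref{eq:z} shows that $Z_ce_k$ is algebraic over $\C(e_1,\dots,e_{r-1})$. So any derivation that annihilates $e_1,\dots,e_{r-1}$ also annihilates $Z_ce_k$.

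It follows that $[Z_c,W]$ annihilates $e_1,\dots,e_r$. Write $u_r^\perp=(\mu_1,\mu_2)$, so that $Z_c\mu_1=Z_c\mu_2=0$ and $\mu_1^2+\mu_2^2=1$. On the tail, $[Z_1,W]$ acts as $\mu_2[X_1,X_2]$ and $[Z_2,W]$ acts as $-\mu_1[X_1,X_2]$. Therefore
\[
\mu_2[Z_1,W]-\mu_1[Z_2,W]\in\mathcal D
\]
annihilates $e_1,\dots,e_r$ and acts on the tail as $[X_1,X_2]$.

Its repeated brackets with $Z_1,Z_2$ again annihilate $e_1,\dots,e_r$, and act on the tail as the fields of Lemma~\ref{lem:bracket}. As in Case 1, they span a space of dimension $m-r$. So $L$ has transcendence degree $m-r$ over $\C(e_1,\dots,e_r)$, and the induction hypothesis completes this case.

\emph{Case 3: both end links are mixed.} If $m=1$, then $\dot e_1\ne0$ because the speeds differ, so $\zeta_1$ is transcendental. Let $m\ge2$. Put $F=F_{1,m-1}$, $\alpha=w_0\cdot u_1^\perp$ and $\beta=w_m\cdot u_m^\perp$. Then $F_{0,m-1}=F(\alpha)$, and $F$ contains
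\[
\alpha^2=v_0^2-(w_1\cdot u_1)^2,\qquad \beta^2=v_m^2-(w_{m-1}\cdot u_m)^2 .
\]
Suppose $\beta\notin F(\alpha)$. Then the coefficient of $\beta$ in $\dot e$, namely $(0,\dots,0,u_m^\perp)$, is admissible. So $e_m$ is transcendental over the other links, and we are done.

It remains to rule out $\beta\in F(\alpha)$. Apply Lemma~\ref{lem:zeros} to the chain and to its reverse. It shows that $\alpha^2$ and $\beta^2$ have only simple zeros on the curve of $F$, and that $\alpha,\beta\notin F$. Writing $\beta=g_0+g\alpha$ with $g_0,g\in F$ and squaring, we find $g_0=0$. Hence the orders of $\alpha^2$ and $\beta^2$ have the same parity at every point. By (F1), neither has a pole at a zero of the other. Therefore
\begin{equation}\label{eq:same}
\alpha^2\text{ and }\beta^2\text{ have the same zeros.}
\end{equation}

\emph{Case 3a: some interior link is mixed.} Let $q$ be the first such link, so $1<q<m$. Then $w_{q-1}=Ow_1$, where $O=S_{e_{q-1}}\cdots S_{e_2}$. The field $F$ is generated over $F_{q,m-1}$ by $w_{q-1}\cdot u_q^\perp$. By Lemma~\ref{lem:zeros} for the reversed chain, this extension has degree two.

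Its nontrivial automorphism $\tau$ sends $w_{q-1}$ to $S_{e_q}w_{q-1}$ and fixes $\beta^2$. By \eqref{eq:same}, $\alpha^2$ has the same zeros as
\[
\tau(\alpha^2)=v_0^2-(w_1\cdot O^TS_{e_q}Ou_1)^2 .
\]
Let $\chi\in\C(e_2,\dots,e_q)$ be the complex coordinate of $O^Tu_q$. Then $O^TS_{e_q}Ou_1$ has complex coordinate $\chi^2/\zeta_1$. The two quartics \eqref{eq:quartic} in $z_1$ have the same four roots, and hence the same constant term. This gives $\zeta_1^8=\chi^8$, contrary to the independence of the first $q$ links.

\emph{Case 3b: all interior links are mirror links.} Now $w_{m-1}=Ow_1$ with $O=S_{e_{m-1}}\cdots S_{e_2}$. Let $\chi$ be the complex coordinate of $O^Tu_m$. By \eqref{eq:same}, the quartics \eqref{eq:quartic} of $\alpha^2$ and $\beta^2$ in $z_1$ coincide. Hence $\chi^4=\zeta_1^4$ and $\beta^2/\alpha^2=\zeta_1^2/\chi^2=\pm1$. The functions $\alpha$ and $\beta$ are real and nonzero, so the sign is positive. Thus
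\[
u_m=\eta\,Ou_1,\qquad \beta=\rho\,\alpha
\]
with constants $\eta,\rho\in\{1,-1\}$.

Let $\Omega_k=(w_k-w_{k-1})\cdot u_k^\perp/d_k$ be the angular speed of link $k$. Put $\varepsilon=\det O$ and $y=w_1\cdot u_1^\perp$, so that $w_{m-1}\cdot u_m^\perp=\eta\varepsilon y$. Differentiating $u_m=\eta Ou_1$ in time gives $\Omega_m=\varepsilon\Omega_1+\Theta$, where
\[
\Theta=2(\Omega_{m-1}-\Omega_{m-2}+\dots\pm\Omega_2).
\]
Here $\Theta$ is a linear form in $w_1$ with coefficients in $\C(e_2,\dots,e_{m-1})$, and $\Theta=0$ if $m=2$. Explicitly,
\[
\frac{\rho\alpha-\eta\varepsilon y}{d_m}=\varepsilon\,\frac{y-\alpha}{d_1}+\Theta .
\]
Since $\alpha\notin F$, we may compare the coefficients of $\alpha$ and then the remaining terms. This yields
\[
d_m=d_1,\qquad \rho=-\varepsilon,\qquad \Theta=-\varepsilon(1+\eta)\,y/d_1 .
\]

If $\eta=1$, comparing the coefficients of $w_1$ shows that $u_1^\perp$ has coordinates in $\C(e_2,\dots,e_{m-1})$. This contradicts the independence of the first $m-1$ links.

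So $\eta=-1$ and $\Theta=0$, which means that $O$ is constant. If $m>2$, this makes $e_{m-1}$ algebraic over $\C(e_2,\dots,e_{m-2})$, again a contradiction. If $m=2$, then $e_2=-e_1$ and $\beta=-\alpha$. Hence $w_2$ and $w_0$ have the same components along $u_1$ and $u_1^\perp$, and the chain is a backtrack. This is impossible because it is reduced.
\end{pf}

\section{Mobile Formation Coordination of Multiple Constant-Speed Vehicles}\label{sec:formation}

We now return to an arbitrary connected graph. We classify the steerable states, determine their graphs, and give a control law.

\subsection{Classification of steerable formations}

The first step connects rich inputs with free motions.

\begin{lemma}\label{lem:free}
Consider a motion with a rich input. Every time interval contains an interval $\mathcal I$ with the following properties.

(i) Each polynomial in the link vectors and velocities either vanishes on $\mathcal I$ or has a nowhere dense zero set in $\mathcal I$. In particular these polynomials form an integral domain.

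(ii) Each heading $z_i$ is transcendental over the field $L_G$ generated by all link vectors.
\end{lemma}

\begin{pf}
To each subinterval attach the ideal of polynomials that vanish on it. Since polynomial rings are Noetherian, we can choose $\mathcal I$ whose ideal is maximal among these. A polynomial that vanishes on a subinterval of $\mathcal I$ then vanishes on $\mathcal I$. This proves (i).

Let $K$ be the fraction field. Its elements are functions on dense open subsets of $\mathcal I$. The field $L_G$ is generated by the $n$ links of a spanning tree, each of fixed length, so its transcendence degree is at most $n$.

Suppose some $z_i$ is algebraic over $L_G$. By \eqref{eq:z} and connectedness, so is all of $K$. Time differentiation maps $L_G$ into $K$ by \eqref{eq:link}. Differentiating minimal polynomials, we see that it maps $K$ into $K$. So $K$ contains $\omega_0=-\ii\dot z_0/z_0$ and all its derivatives. Any $n+1$ of these are algebraically dependent, contrary to richness.
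\end{pf}

\begin{proposition}\label{prop:walk}
Suppose a regular state follows a rich input. The chain of a walk from $i$ to $j$ is contractible if and only if $w_i(t)=w_j(t)$ for small $t$ along this motion. In that case every reduced chain obtained from it by moves is empty.
\end{proposition}

\begin{pf}
One direction is Lemma~\ref{lem:moves}. Conversely, assume that the end velocities agree. Apply any moves that lead to a reduced chain, which is possible by Lemma~\ref{lem:reduce}. By Lemma~\ref{lem:moves}, for small $t$ the same moves turn the moving walk into a moving reduced chain with equal end velocities. Hence the sum of its link vectors is constant.

Choose $\mathcal I$ among these times by Lemma~\ref{lem:free}. Recuts are rational operations whose denominators never vanish, and the new link vectors have coordinates in $L_G$. So the motion of the reduced chain is free on $\mathcal I$. By Theorem~\ref{thm:indep}, its link vectors can have a constant sum only if there are none.
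\end{pf}

\begin{thm}\label{thm:main}
Let $G$ be connected, with arbitrary positive distances and constant positive speeds. For a regular state the following are equivalent.

(a) The state is steerable.

(b) The state follows at least one rich input.

(c) The chain of every closed walk is contractible.

(d) For some spanning tree, the chain of each fundamental cycle is contractible.

Moreover, along any motion with a rich input, the state is regular and steerable at an open dense set of times.
\end{thm}

\begin{pf}
Lemma~\ref{lem:rich} gives (a)$\Rightarrow$(b), Proposition~\ref{prop:walk} gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is trivial.

Assume (d), and fix a smooth input. Move the spanning tree by Lemma~\ref{lem:tree}. Consider a link $\{i,j\}$ outside the tree. Its fundamental cycle runs from some vertex $l$ along the tree to $i$, crosses to $j$, and returns to $l$ along the tree. Drive this chain by $w_l(t)$. By Lemma~\ref{lem:moves} its last velocity is also $w_l(t)$, so its link vectors continue to sum to zero.

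By uniqueness, its initial part agrees with the motion of the tree. So does its final part, read backwards from $l$. The remaining link vector therefore equals $p_j(t)-p_i(t)$, and it has constant length. This proves (a).

For the last statement, the regular times form an open set. Take $\mathcal I$ as in Lemma~\ref{lem:free}. If a velocity $w_i$ were parallel to a link throughout $\mathcal I$, then $z_i$ would be algebraic over $L_G$, which is excluded. By part (i) of that lemma, the regular times are dense in $\mathcal I$, and hence dense overall. At each such time the state satisfies (b).
\end{pf}

\begin{rmk}
Condition (d) is a finite test that requires no integration. Shorten each fundamental cycle as in Lemma~\ref{lem:reduce}, in any order. By Proposition~\ref{prop:walk}, the state is steerable exactly when nothing remains. That one input can test all inputs is in the spirit of Sussmann's universal inputs \cite{sussmann}. The geometric criterion is the main content here.
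\end{rmk}

\begin{rmk}
In \cite{peng}, strict rigid-body motion forces constant curvature, apart from two special cases. Theorem~\ref{thm:main} shows that restrictions of this kind are the rule for constant speeds. A regular state either follows every input, or it follows only inputs that satisfy an algebraic differential equation of order at most $n$ on intervals arbitrarily close to $t=0$.
\end{rmk}

\begin{rmk}
The obstruction survives small tolerances. Fix a regular state that is not steerable, a rich input, a time $T>0$ and a bound on the angular speeds. Then there is $\epsilon>0$ such that the input cannot be followed on $[0,T]$ within that bound, even if errors up to $\epsilon$ are allowed in the initial state, the speeds and the distances. Otherwise the Arzel\`a--Ascoli theorem gives $C^1$ limit paths that satisfy the constraints exactly. By Lemma~\ref{lem:tree} they are smooth for small $t$, which contradicts Theorem~\ref{thm:main}.
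\end{rmk}

\subsection{Graphs of steerable formations}

\begin{definition}
In a regular steerable state, two vehicles are \emph{twins} if their velocities agree for small $t$ under every input. The \emph{skeleton} of the state is the simple graph on the classes of twins in which two distinct classes are adjacent when a link joins them.
\end{definition}

Twins keep a fixed offset in the inertial frame, so each class moves by pure translation. By Proposition~\ref{prop:walk} and Lemma~\ref{lem:moves}, two vehicles are twins exactly when one, and then every, walk between them is contractible. The ends of a link are twins exactly when the link is translational.

\begin{thm}\label{thm:graph}
(i) The skeleton of a regular steerable state is cubical. Each of its edges that joins different speeds is a bridge.

(ii) If, in addition, the positions are distinct and no link is translational, then the skeleton is $G$.

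(iii) Every connected cubical graph has a regular steerable state with equal speeds, distinct positions and only mirror links.
\end{thm}

\begin{pf}
Let $q_i$ be the sum of the non-translational link vectors along a walk from $0$ to $i$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:moves}, $q_i$ does not depend on the walk, and twins have the same $q_i$. If no link is translational, then $q_i=p_i-p_0$. This proves (ii).

In general $p_i-q_i$ is constant for small $t$ along any motion. So $(q_i,w_i)$ defines a regular steerable state on the skeleton, in which no two distinct vertices are twins. For (i) we may therefore assume that $G$ is its own skeleton.

\emph{Bridges.} Suppose a cycle contains a mixed link. Contract the cycle, and consider the first move that deletes mixed links. The earlier moves did not involve any mixed link, so they contracted the subchain between the two deleted links. The ends of that subchain are twins, and hence equal. Since a cycle does not repeat vertices, the subchain was empty.

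The two mixed links thus formed a backtrack in the original cycle. Its ends are twins as well. But they are distinct, because a cycle has at least three vertices. This contradiction shows that mixed links are bridges.

\emph{Embedding.} Two cubical graphs joined by a bridge form a subgraph of the Cartesian product of two hypercubes and an edge, which is a hypercube. It therefore suffices to embed a connected subgraph that consists of mirror links.

Recuts preserve \eqref{eq:M}, and deleting a backtrack divides it by a scalar polynomial. So every closed walk has a scalar matrix $M$. Hence the matrix $M_i$ of a walk from a fixed base vertex to $i$ is well defined up to a nonzero factor in $\R(\lambda)$.

For each link length $d$, let $\mathcal O_d\subset\R(\lambda)$ be the discrete valuation ring of functions without a pole at $1/d$. Consider the $\mathcal O_d$-lattices in $\R(\lambda)^2$ up to scalar factors. Join two classes if they have representatives $\Lambda'\subset\Lambda$ with $\Lambda/\Lambda'$ of length one. The resulting graph $T_d$ is a tree \cite[Ch.~II, \S1.1]{serre}.

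Map the vertex $i$ to the class of $M_i\mathcal O_d^2$ in each $T_d$. If $\|e\|\ne d$, the matrix $I+\lambda\hat e$ is invertible over $\mathcal O_d$. If $\|e\|=d$, its determinant has a simple zero at $1/d$. So each link is mapped to an edge of the Cartesian product of the trees $T_d$.

This map is injective. A walk between distinct vertices reduces to a nonempty reduced chain. Let $M$ be its matrix and $d$ one of its lengths. Then $M(1/d)$ is singular and nonzero, so no scalar multiple of $M$ is invertible over $\mathcal O_d$. The two vertices thus have different images in $T_d$.

Finally, a finite tree embeds in a hypercube with one coordinate for each edge. Hence a product of finite trees is cubical. This proves (i).

\emph{Construction.} For (iii) we build a Bianchi cube. It suffices to treat the whole hypercube on $\{1,\dots,h\}$, since condition (c) of Theorem~\ref{thm:main} passes to connected subgraphs. Fix $\underline d>0$, the lengths $d_k=2^{k-1}\underline d$, and lines $\ell_1,\dots,\ell_h$ through the origin.

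Take a sequence $k_1,\dots,k_s$ of distinct indices. There is exactly one sequence of vectors $e_j$ of lengths $d_{k_j}$ whose matrix \eqref{eq:M} satisfies
\[
\operatorname{im}M(1/d_{k_j})=\ell_{k_j},\qquad j=1,\dots,s .
\]
Indeed, only the $j$th factor is singular at $1/d_{k_j}$, and $u\mapsto\operatorname{im}(I+\hat u)$ is a bijection from unit vectors to lines. So the conditions determine $e_1,e_2,\dots$ in turn. A recut exchanges two adjacent indices and preserves $M$. By uniqueness, $M=M_A$ depends only on the set $A=\{k_1,\dots,k_s\}$.

Let $\hat p_A$ be the coefficient of $\lambda$ in $M_A$, and let $H_A$ be the leading coefficient. Choose $w\neq0$ and put $\hat w_A=H_A^{-1}\hat wH_A$. For $k\notin A$ we have $M_{A\cup\{k\}}=M_A(I+\lambda\hat e)$ with $\|e\|=d_k$. Hence every edge of the hypercube is a mirror link. The state is regular for all but finitely many directions of $w$.

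A closed walk has a scalar matrix, and so does any reduced chain obtained from it. A scalar polynomial without complex zeros is constant, so that chain is empty. By Theorem~\ref{thm:main} the state is steerable.

Finally, two distinct vertices are joined by a path on which each length occurs at most once. The largest of these lengths exceeds the sum of the others by at least $\underline d$. So all vehicles are at least $\underline d$ apart.
\end{pf}

The graph condition can be stated without reference to regularity. Call a motion \emph{proper} if no two vehicles ever coincide and no link vector is constant on a time interval.

\begin{corollary}\label{cor:graph}
A connected graph on $N$ vertices admits speeds, distances and a proper motion with a rich input if and only if it is cubical. Deciding this property is NP-complete. For every such motion the following hold.

(i) Every cycle has even length, and its vehicles have equal speeds.

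(ii) If the distances $d_{ij}$ are pairwise different, then $G$ is a tree.

(iii) The number of links is at most
\[
\sum_{k=0}^{N-1}s_2(k)\le\tfrac12N\log_2N,
\]
where $s_2(k)$ is the number of ones in the binary expansion of $k$. The sum is attained for every $N$.
\end{corollary}

\begin{pf}
By Theorem~\ref{thm:main}, such a motion passes through a regular steerable state. That state has no translational link, since such a link would stay constant for a while. Theorem~\ref{thm:graph} now gives the equivalence and (i).

Recognizing cubical graphs is NP-complete \cite{afrati}, and joining components by bridges reduces this problem to connected graphs. For (ii), recuts and deletions of backtracks preserve the parity of the number of links of each length. So each length occurs an even number of times on a cycle.

For (iii), $N$ vertices of a hypercube span at most the stated number of edges, with equality for the binary expansions of $0,\dots,N-1$ \cite{hart}. These vertices span a connected graph.
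\end{pf}

\begin{rmk}
The weak rigid-body motions of \cite{peng} keep all mutual distances, so $G$ is complete. The skeleton of a regular steerable state is then complete and bipartite, and has at most two vertices. If it has two, all links between the classes carry the same vector $q_j-q_i$, so each class is a single vehicle. Hence a regular state of three or more constant-speed vehicles with all distances fixed is steerable only if all velocities are equal.
\end{rmk}

\subsection{Distributed mobile formation control}

Fix a regular steerable state and a spanning tree of $G$ directed away from the leader. Let $i$ be the parent of $j$, and define $b_i,b_j$ as in \eqref{eq:b}. The control law of follower $j$ is
\begin{equation}\label{eq:law}
\omega_j=\Omega_{ij}+\gamma_{ij}(\omega_i-\Omega_{ij}),\qquad \Omega_{ij}=\frac{b_j-b_i}{d_{ij}} .
\end{equation}
Here $\gamma_{ij}$ equals $1$, $-1$ or $b_i/b_j$, according as the link is initially translational, mirror or mixed. The follower needs only the bearing, relative heading, speed and angular speed of its parent. No common frame is required.

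\begin{thm}\label{thm:control}
Suppose the initial state is regular and steerable, and $v_j\ge v_i$ whenever $i$ is the parent of $j$. Then, for every continuous input $\omega_0$, the law \eqref{eq:law} is well defined for all $t\ge0$ and keeps the distance on every link of $G$. Moreover,
\[
|\omega_j|\le|\omega_i|+2(v_i+v_j)/d_{ij}.
\]
\end{thm}

\begin{pf}
On a mixed tree link, \eqref{eq:b} gives $b_j^2\ge v_j^2-v_i^2>0$. So, with the initial types and signs, the three rules define every velocity as an analytic function of $\theta_0$ and the tree link directions on the whole torus of these angles. Equations \eqref{eq:link} and $\dot\theta_0=\omega_0$ therefore have a solution for all $t\ge0$.

If $\omega_0$ is a polynomial, this solution is analytic in $t$. By steerability and Lemma~\ref{lem:tree}, the squared lengths of all links of $G$ are constant for small $t$. They are then constant for all $t$. Uniform approximation on bounded intervals extends this to continuous inputs.

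It remains to identify this solution with the closed loop. The link rotates with angular speed $\Omega_{ij}$. The translational rule gives $\omega_j=\omega_i$, and the mirror rule gives $\omega_j=2\Omega_{ij}-\omega_i$. On a mixed link, differentiating $w_i\cdot u=w_j\cdot u$ gives
\[
(\omega_i-\Omega_{ij})b_i=(\omega_j-\Omega_{ij})b_j .
\]
So the solution satisfies \eqref{eq:law}. It is the only closed-loop solution, because the law is locally Lipschitz near it. The bound follows from $|\gamma_{ij}|\le1$ and $|\Omega_{ij}|\le(v_i+v_j)/d_{ij}$.
\end{pf}

\begin{rmk}
The speed hypothesis always holds for equal speeds. In particular, the formations constructed in Theorem~\ref{thm:graph}(iii) follow every leader forever. Since their motion extends to the whole hypercube, the vehicles remain at least $\underline d$ apart. Some hypothesis on the speeds is needed, because a slower vehicle cannot follow a straight-moving leader indefinitely. We do not claim that ours is necessary. The law maintains a formation; convergence to it from other states is not addressed.
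\end{rmk}

\section{Examples}\label{sec:ex}

Both examples use the cycle $0,1,2,3,0$ with four mirror links, and both can be checked by hand.

\subsection{A steerable butterfly}

Take
\begin{align*}
p_0&=(0,0), & w_0&=(5,0),\\
p_1&=(-2,1), & w_1&=(3,-4),\\
p_2&=(-5,0), & w_2&=(0,5),\\
p_3&=(-3,1), & w_3&=(4,-3).
\end{align*}
This state is regular, and all speeds equal $5$. The link vectors are $(-2,1)$, $(-3,-1)$, $(2,1)$ and $(3,-1)$. Recutting the first two gives $(-3,1)$ and $(-2,-1)$, after which two backtracks can be deleted. By Theorem~\ref{thm:control}, three follower inputs keep four distances under every leader input.

\subsection{A square that is not steerable}

Take the unit square $p_0=(0,0)$, $p_1=(1,0)$, $p_2=(1,1)$, $p_3=(0,1)$, with velocities $(1,-1)$, $(1,1)$, $(-1,1)$, $(-1,-1)$. The four reflections compose to the identity. So the instantaneous velocity constraints can be solved for every heading of the leader. The square also follows $\omega_0\equiv2$ forever by rotating about its center, which is a strict rigid-body motion in the sense of \cite{peng}.

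However, all four lengths are equal and there is no backtrack, so no move applies. By Theorem~\ref{thm:main}, this state does not follow
\[
\omega_0=2+\epsilon\big(\sin t+\sin\sqrt2\,t+\sin\sqrt3\,t+\sin\sqrt5\,t\big)
\]
for any $\epsilon\ne0$.

\section{Conclusion}\label{sec:cls}

We have classified the regular states from which a planar distance-constrained formation of constant-speed vehicles can follow every leader input. A cycle can stay closed only through common translation, backtracking and Bianchi permutability. After twins are merged, the possible graphs are the connected subgraphs of hypercubes, with changes of speed confined to bridges. When the speeds do not decrease along a spanning tree, a distributed law maintains these formations for all time. Their stabilization from other initial states, and the corresponding classification in three dimensions, are left open.

\end{document}
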